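# A Short Convergence Proof for Layered Resource Allocation in Multiuser Communications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ng, Shum, Sung, and Lok maximize a strictly concave, increasing utility over a compact convex rate region by Gauss–Seidel updates of the weights in a weighted sum rate problem. A short, self-contained proof of their convergence theorem is given. It consists of one perturbation lemma and one compactness argument, with no derivatives, no duality theorem, and no induction over a cycle of updates. It also shows that the rate iterates themselves converge, in any order that selects each user infinitely often. The original analysis takes the weighted sum rate maximizer to be unique for all weights. Here, uniqueness is needed only at the limit points of the weights. It follows from the original assumptions on the rate region if the bounding box has slack or if each update takes the largest minimizer. An example shows that it cannot simply be dropped.**

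***Index Terms*—Coordinate descent, dual decomposition, Gauss–Seidel algorithm, network utility maximization.**

## I. Introduction

For many multiuser channels, a weighted sum of the user rates can be maximized efficiently, whereas a fairness objective is harder to handle directly. Ng *et al.* [1] connect the two problems by a layered algorithm. The lower layer maximizes the weighted sum rate, and the upper layer adjusts one weight at a time to minimize a dual function. Their main result [1, Th. 3] states that the updates are well defined and that the best rate vector found so far converges to the optimum.

The proof in [1] has three stages. The theorems of Danskin and Berge show that the dual function is continuously differentiable. A theorem of Grippo and Sciandrone [2, Prop. 6], which contains the main difficulty, gives convergence of the dual values. Strong duality then leads back to the rates. One could use the theorem of Tseng [3] in the second stage, but the other stages would remain. Moreover, both [2] and [3] follow the intermediate points of a cycle and carry stationarity from one to the next by induction. Direct analyses of the primal iterates are given by Tseng and Bertsekas [4] and, for unrestricted update orders, by Kiwiel [5]. They assume a strictly convex cost. This assumption fails for the layered problem, whose objective does not depend on half of the primal variables.

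In this paper, a single argument replaces the three stages. We fix a limit point of the primal iterates and call a user *balanced* if the two layers assign it the same rate at that point. Changing the weights of balanced users does not change the Lagrangian at that point. Hence, in the limit, the point is still the Lagrangian maximizer when the first unbalanced user is selected. That update would push the dual value below its own limit. Thus, all users are balanced, and the point is optimal.

The ingredients have earlier sources. Waiting for the first update that does not fix a limit point is a known device for products of paracontractions [6] and Bregman projections [7]. These works and [5] are the closest in method. Our lemma is a consequence of Danskin's theorem [8], but we prove it directly by the classical perturbation argument of Chebyshev approximation [9]. Our contribution is to apply the waiting argument to the Lagrangian itself, which removes the need for a distance function, for gradients, and for a separate recovery of the primal solution.

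Section II states the assumptions. The convergence theorem is proved in Section III. Section IV gives an example that explains the role of uniqueness in the lower layer.

## II. Problem Formulation

There are $N$ users. We write $\preceq$ for the componentwise order and $\mathbf e_n$ for the $n$th unit vector. A vector is *positive* if all its components are positive. As in [1], the rate region $\mathcal C\subseteq\mathbb R_+^N$ satisfies four conditions:

1) compactness;
2) convexity;
3) comprehensiveness, i.e., $\mathbf 0\preceq\mathbf y\preceq\mathbf x\in\mathcal C$ implies $\mathbf y\in\mathcal C$;
4) extremality of all Pareto-optimal (i.e., $\preceq$-maximal) points.

Also as in [1], we exclude the case in which some user has rate zero throughout $\mathcal C$. By convexity, $\mathcal C$ then contains a positive vector $\mathbf a$.

The utility $U:\mathbb R_+^N\to[-\infty,\infty)$ is continuous, nondecreasing, and concave. It is finite at positive vectors and strictly concave where it is finite. This covers the twice continuously differentiable utilities of [1]. The value $-\infty$ is allowed so that the proportional fairness utility $\sum_n\ln R_n$ is covered as well. By compactness and strict concavity, $U$ has exactly one maximizer over $\mathcal C$, which we denote by $\bar{\mathbf R}$.

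## III. Convergence of the Layered Algorithm

### A. Dual Decomposition

Choose a box $\mathcal B=\prod_n[0,b_n]$ containing $\mathcal C$. For $\mathbf z=(\mathbf R,\tilde{\mathbf R})\in\mathcal C\times\mathcal B$ and a weight vector $\boldsymbol\mu\succeq\mathbf 0$, put $\mathbf d(\mathbf z)\triangleq\mathbf R-\tilde{\mathbf R}$ and

$$L(\mathbf z,\boldsymbol\mu)\triangleq U(\tilde{\mathbf R})+\boldsymbol\mu\cdot\mathbf d(\mathbf z),\qquad q(\boldsymbol\mu)\triangleq\max_{\mathbf z\in\mathcal C\times\mathcal B}L(\mathbf z,\boldsymbol\mu).\tag{1}$$

The function $q$ is finite, and it is Lipschitz continuous because $\mathbf d$ is bounded. The maximization in (1) separates into that of $U(\tilde{\mathbf R})-\boldsymbol\mu\cdot\tilde{\mathbf R}$ over $\mathcal B$ and that of the weighted sum rate $\boldsymbol\mu\cdot\mathbf R$ over $\mathcal C$. The first has a unique solution by strict concavity. Therefore, $L(\cdot,\boldsymbol\mu)$ has a unique maximizer whenever the weighted sum rate does.

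Let $(\xi,\boldsymbol\mu_{-n})$ denote $\boldsymbol\mu$ with its $n$th component replaced by $\xi$. The algorithm starts from any $\boldsymbol\mu(1)\succeq\mathbf 0$. At time $t$, it selects a user $n=n(t)$ and sets

$$\mu_n(t+1)\in\arg\min_{\xi\ge0}\,q\big(\xi,\boldsymbol\mu_{-n}(t)\big),\tag{2}$$

leaving the other weights unchanged. We assume that every user is selected infinitely often, as in the round-robin order of [1].

Let $\mathbf z(t)=(\mathbf R(t),\tilde{\mathbf R}(t))$ be any maximizer of $L(\cdot,\boldsymbol\mu(t))$, and let $\mathbf R_{\max}(t)$ be a vector of largest utility among $\mathbf R(1),\dots,\mathbf R(t)$.

### B. Convergence of the Rate Vectors

**Theorem 1:** Under the preceding assumptions, the set of minimizers in (2) is nonempty and compact, and $\{\boldsymbol\mu(t)\}$ is bounded. Suppose, in addition, that at least one of the following holds:

- (a) The weighted sum rate maximizer is unique at every limit point of $\{\boldsymbol\mu(t)\}$.
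- (b) Every update takes the largest minimizer in (2), as it does when the minimizer is unique.
- (c) The box has slack, i.e., $b_n>\max_{\mathbf R\in\mathcal C}R_n$ for all $n$.

Then $\mathbf R(t)$ and $\mathbf R_{\max}(t)$ converge to $\bar{\mathbf R}$, and $U(\mathbf R(t))$, $U(\mathbf R_{\max}(t))$, and $q(\boldsymbol\mu(t))$ converge to $U(\bar{\mathbf R})$.

Case (a) contains [1, Th. 3], which is formulated and proved with the weighted sum rate maximizer taken to be unique for every $\boldsymbol\mu$. Cases (b) and (c) require no uniqueness hypothesis and are reduced to (a) in Section III-C. The proof uses one lemma.

**Lemma 2:** Let $\boldsymbol\lambda\succeq\mathbf 0$, and suppose that $\mathbf z=(\mathbf R,\tilde{\mathbf R})$ is the only maximizer of $L(\cdot,\boldsymbol\lambda)$. If $d_n(\mathbf z)\ne0$, then $q(\xi,\boldsymbol\lambda_{-n})<q(\boldsymbol\lambda)$ for some $\xi\ge0$.

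*Proof:* Put $\gamma=d_n(\mathbf z)$ and $\xi=\lambda_n-h\gamma$, with $h>0$ small. If $\lambda_n>0$, then $\xi\ge0$. If $\lambda_n=0$, the monotonicity of $U$ and the uniqueness of $\mathbf z$ give $\tilde R_n=b_n$, so $\gamma<0$ and again $\xi\ge0$. For every $\mathbf w\in\mathcal C\times\mathcal B$,

$$L\big(\mathbf w,(\xi,\boldsymbol\lambda_{-n})\big)=L(\mathbf w,\boldsymbol\lambda)-h\gamma\,d_n(\mathbf w).\tag{3}$$

If $\gamma d_n(\mathbf w)>0$, then (3) is less than $q(\boldsymbol\lambda)$. The remaining points $\mathbf w$ form a compact set that omits $\mathbf z$, so on this set $L(\cdot,\boldsymbol\lambda)\le q(\boldsymbol\lambda)-\eta$ for some $\eta>0$. Since $d_n$ is bounded, (3) is less than $q(\boldsymbol\lambda)$ on this set too, once $h$ is small enough. The maximum of (3) is attained, so it is less than $q(\boldsymbol\lambda)$. ■

*Proof of Theorem 1, first assertion and case (a):* Evaluating $L$ at $(\mathbf a,\mathbf a/2)$ and at $(\bar{\mathbf R},\bar{\mathbf R})$ gives

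$$q(\boldsymbol\mu)\ge U(\mathbf a/2)+\tfrac12\,\boldsymbol\mu\cdot\mathbf a\qquad\text{and}\qquad q(\boldsymbol\mu)\ge U(\bar{\mathbf R}).$$

By the first inequality, the sets $\{\boldsymbol\mu\succeq\mathbf 0:q(\boldsymbol\mu)\le c\}$ are compact. Since (2) never increases $q$, the first assertion follows. By the second inequality, $q(\boldsymbol\mu(t))$ decreases to a limit $v\ge U(\bar{\mathbf R})$.

Let $\mathbf z=(\mathbf R,\tilde{\mathbf R})$ be any limit point of $\{\mathbf z(t)\}$, say $\mathbf z(t_k)\to\mathbf z$. We have $L(\mathbf z(t_k),\boldsymbol\mu(t_k))\to v$. As $U$ is continuous and the weights are bounded,

$$L\big(\mathbf z,\boldsymbol\mu(t_k)\big)\to v.\tag{4}$$

We claim that $\mathbf d(\mathbf z)=\mathbf 0$. If not, let $s_k$ be the first time $s\ge t_k$ with $d_{n(s)}(\mathbf z)\ne0$. Passing to a subsequence, we may assume that $n(s_k)=n$ is fixed and that $\boldsymbol\mu(s_k)\to\boldsymbol\lambda$. The vectors $\boldsymbol\mu(s_k)$ and $\boldsymbol\mu(t_k)$ differ only in components where $\mathbf d(\mathbf z)$ vanishes. Hence,

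$$L(\mathbf z,\boldsymbol\lambda)=\lim_k L\big(\mathbf z,\boldsymbol\mu(s_k)\big)=\lim_k L\big(\mathbf z,\boldsymbol\mu(t_k)\big)=v=q(\boldsymbol\lambda).$$

Thus, $\mathbf z$ maximizes $L(\cdot,\boldsymbol\lambda)$, and by (a) it is the only maximizer. However, for every $\xi\ge0$, the update rule (2) gives

$$q(\xi,\boldsymbol\lambda_{-n})=\lim_k q\big(\xi,\boldsymbol\mu_{-n}(s_k)\big)\ge\lim_k q\big(\boldsymbol\mu(s_k+1)\big)=v=q(\boldsymbol\lambda).$$

This contradicts Lemma 2 and proves the claim.

Now (4) reads $U(\mathbf R)=v\ge U(\bar{\mathbf R})$. Since $\mathbf R\in\mathcal C$, we get $\mathbf R=\bar{\mathbf R}$ and $v=U(\bar{\mathbf R})$. The limit point was arbitrary, so $\mathbf R(t)\to\bar{\mathbf R}$ by compactness. Finally,

$$U(\mathbf R(t))\le U(\mathbf R_{\max}(t))\le U(\bar{\mathbf R}),$$

so both utilities tend to $U(\bar{\mathbf R})$. Every limit point of $\{\mathbf R_{\max}(t)\}$ therefore maximizes $U$ over $\mathcal C$, and $\mathbf R_{\max}(t)\to\bar{\mathbf R}$. ■

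Because the whole sequence $\{\mathbf R(t)\}$ converges, the last step also applies if the rates are recorded only once per round-robin cycle.

### C. Uniqueness in the Lower Layer

In [1], uniqueness of the weighted sum rate maximizer is attributed to condition 4. This is correct for positive weights: all maximizers are then Pareto-optimal, and the midpoint of two distinct maximizers would be a maximizer that is not extreme. It can fail when a weight is zero. The next proposition deals with this possibility, which is not treated in [1], and completes the proof of Theorem 1.

**Proposition 3:** Under (b) or (c), every limit point of $\{\boldsymbol\mu(t)\}$ is positive. Consequently, (a) holds.

*Proof:* Choose $M>0$ such that all $\boldsymbol\mu(t)$ lie in $[0,M]^N$. If $\boldsymbol\mu\in[0,M]^N$ and $(\mathbf R,\tilde{\mathbf R})$ maximizes $L(\cdot,\boldsymbol\mu)$, comparison with $\mathbf b=(b_1,\dots,b_N)$ shows that $\tilde{\mathbf R}$ lies in the compact set

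$$\Big\{\mathbf y\in\mathcal B:\ U(\mathbf y)\ge U(\mathbf b)-M\sum_n b_n\Big\}.$$

On this set, the functions $U(\mathbf y+\mathbf e_n)-U(\mathbf y)$ are continuous, and they are positive by monotonicity and strict concavity. Let $\delta\in(0,M]$ be a common lower bound. By concavity, raising $\tilde R_n$ by $h\in(0,1]$ raises $U$ by at least $h\delta$. Hence,

$$\mu_n<\delta\quad\Longrightarrow\quad\tilde R_n=b_n.\tag{5}$$

Suppose that an update of user $n$ at $\boldsymbol\mu=\boldsymbol\mu(t)$ returns $\xi<\delta$. Take $\xi'\in(\xi,\delta)$ and a maximizer $(\mathbf R,\tilde{\mathbf R})$ of $L$ at $(\xi',\boldsymbol\mu_{-n})$. By (1) and (5),

$$q(\xi,\boldsymbol\mu_{-n})\ge q(\xi',\boldsymbol\mu_{-n})+(\xi'-\xi)(b_n-R_n).$$

Thus, $\xi'$ is a larger minimizer, contrary to (b). Under (c), it is strictly better than $\xi$, which is also impossible. So every update returns a weight of at least $\delta$, and every user is eventually updated. ■

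*Remark:* One may also read the premise of [1] as saying that the maximizer is unique for all $\boldsymbol\mu\ne\mathbf 0$ and that no iterate is $\mathbf 0$. The conclusions hold under this reading too. Indeed, (a) holds unless $\mathbf 0$ is a limit point. In that case, $v=q(\mathbf 0)=U(\mathbf b)$, and some $\boldsymbol\mu(t_0)$ has all components below $\delta$. Then (5), which uses neither (b) nor (c), gives $q(\boldsymbol\mu(t_0))\le U(\mathbf b)$. Hence, $q(\boldsymbol\mu(t))=v$ for all $t\ge t_0$. For each such $t$, the proof of case (a) applies with $t_k\equiv t$, $\mathbf z=\mathbf z(t)$, and $\boldsymbol\lambda=\boldsymbol\mu(s_k)\ne\mathbf 0$, and it yields $\mathbf R(t)=\bar{\mathbf R}$.

## IV. An Example With a Vanishing Weight

We show that conditions 1–4 do not guarantee convergence to the optimum if both the box and the choice of minimizer are unrestricted. This is so even when the weighted sum rate maximizer is unique at every iterate. Consider

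$$\mathcal C=\{\mathbf R\in\mathbb R_+^3:\ R_2\le1,\ R_3\le3,\ R_1+R_2\le2,\ R_1^2+R_3\le4\},$$

with $\mathbf b=(2,1,3)$ and $U(\mathbf R)=3\ln R_1+2\ln R_2+\ln R_3$.

Conditions 1–3 are clear. Each $\mathbf R\in\mathcal C$ is dominated by $\mathbf P(r)\triangleq(r,\,2-r,\,4-r^2)$ with $r=\max\{R_1,1\}\in[1,2]$. For positive $\boldsymbol\mu$, the unique weighted sum rate maximizer is therefore $\mathbf P(r)$, where $r$ is the point of $[1,2]$ nearest to $(\mu_1-\mu_2)/(2\mu_3)$. Every $\mathbf P(r)$ with $r\in[1,2]$ arises in this way and is thus extreme, which gives condition 4. The other subproblem is solved by

$$\tilde{\mathbf R}=\big(\min\{2,3/\mu_1\},\ \min\{1,2/\mu_2\},\ \min\{3,1/\mu_3\}\big).$$

An update of user $n$ satisfies (2) whenever the new maximizer $\mathbf z$ has $d_n(\mathbf z)=0$. In that case, $L(\mathbf z,\cdot)$ is a constant lower bound for $q$ along the search line, and it is attained at the new weight.

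Start from $(c,c,\epsilon)$, where $c\ge3/2$, $\epsilon>0$, and $c+8\epsilon\le2$. Let $c'$ be the positive solution of $c'=c+6\epsilon/c'$, so that $c<c'\le c+4\epsilon<2$. The following round-robin cycle satisfies (2).

| User updated | New weights | Rate vector | Verification |
|---|---|---|---|
| 1 | $(c',c,\epsilon)$ | $\mathbf P(3/c')$ | $R_1=\tilde R_1=3/c'$ |
| 2 | $(c',c',\epsilon)$ | $\mathbf P(1)$ | $R_2=\tilde R_2=1$ |
| 3 | $(c',c',\epsilon/2)$ | $\mathbf P(1)$ | $R_3=\tilde R_3=3$ |

Since $c'+8(\epsilon/2)\le2$, the cycle can be repeated forever. Every rate vector produced is $\mathbf P(r)$ with $r\in\{1\}\cup[3/2,2]$. However, the concave function $U(\mathbf P(r))$ has derivative $1/3$ at $r=1$ and $-26/7$ at $r=3/2$, so the optimum has $1<r<3/2$. Hence, $U(\mathbf R_{\max}(t))$ stays bounded away from the maximum. The weights converge to a vector $(c_\infty,c_\infty,0)$, at which all the points $\mathbf P(r)$ tie.

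For a utility that is twice continuously differentiable on the closed orthant, replace the logarithm on $[0,1/2]$ by its second-order Taylor polynomial at $1/2$. Neither the iterates nor the optimum change.

## V. Conclusion

We have proved the convergence theorem of Ng *et al.* from first principles, by following a primal limit point until the first unbalanced user is updated. The proof needs no smoothness of the utility, applies to any order that selects each user infinitely often, and yields strong duality as a by-product. It requires uniqueness in the lower layer only at the limit points of the weights. Under the original conditions on the rate region, this can always be secured by enlarging the bounding box.

## References

[1] C. Y. Ng, K. W. Shum, C. W. Sung, and T. M. Lok, "A layered decomposition framework for resource allocation in multiuser communications," *IEEE Trans. Veh. Technol.*, vol. 60, no. 2, Feb. 2011, doi: 10.1109/TVT.2010.2096439.

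[2] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, no. 3, pp. 127–136, 2000.

[3] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.*, vol. 109, no. 3, pp. 475–494, 2001.

[4] P. Tseng and D. P. Bertsekas, "Relaxation methods for problems with strictly convex costs and linear constraints," *Math. Oper. Res.*, vol. 16, no. 3, pp. 462–481, 1991.

[5] K. C. Kiwiel, "Free-steering relaxation methods for problems with strictly convex costs and linear constraints," *Math. Oper. Res.*, vol. 22, no. 2, pp. 326–349, 1997.

[6] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numer. Math.*, vol. 62, pp. 305–319, 1992.

[7] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *J. Convex Anal.*, vol. 4, no. 1, pp. 27–67, 1997.

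[8] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. New York: Springer-Verlag, 1967.

[9] E. W. Cheney, *Introduction to Approximation Theory*. New York: McGraw-Hill, 1966.
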